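\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Field Theories at Finite Neuron Density:\\ Convex Potentials and Weak Yukawa Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that finitely many neurons per unit volume can reproduce an interacting field theory exactly in the thermodynamic limit. For even convex interactions on a torus with a fixed momentum cutoff, a network of sparse, frozen Fourier features has the local correlators of the Lagrangian theory with the same interaction and a renormalized kinetic term. For a massive scalar with a smooth even convex potential $u$ whose derivatives grow at most exponentially, the critical neuron density is the virial $\langle\phi\,u'(\phi)\rangle$. Random Fourier features approach this density, and no architecture with a Gaussian linear output layer, deformed by the same interaction, goes below it. In one dimension no cutoff is needed. Using dropout of Grassmann neurons, we also reproduce a weakly coupled two-flavor pseudoscalar Yukawa theory at fixed cutoff, with widths that are a fraction $O(g^2)$ of the number of modes.
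\end{abstract}

\tableofcontents\newpage

\section{Introduction}

Wide neural networks with independent parameters are Gaussian processes \cite{neal}, and for suitable architectures they are free fields \cite{HMS,building}. The standard route to an interacting neural network field theory (NN-FT) keeps the architecture $\phi_\theta$ and deforms the parameter density,
\begin{equation}\label{eq:deform}
P(\theta)\ \longrightarrow\ \frac1Z\,P(\theta)\,e^{-U[\phi_\theta]},\qquad U[\phi]=\int d^dx\;u(\phi(x)).
\end{equation}
This was used for $\phi^4$ theory in \cite{demirtas}. Frank, Halverson, Maiti and Ruehle \cite{FHMR} extended it to Yukawa couplings by means of Grassmann-valued networks. In both works the action is identified at infinite width. At finite width $N$ there are further, nonlocal interactions, such as the four-fermion cumulant computed in \cite{FHMR}. Since the interaction is integrated over all of spacetime, one has to ask how wide the network must be in a large volume $V$.

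The results on finite width have mostly been obstructions. Sen and Vaidya \cite{SenVaidya} found cutoff-sensitive $1/N$ corrections that the bare parameters cannot absorb. Zhang \cite{Zhang} optimized the spectrum of the features and found biases that persist. Ferko and Mutchler \cite{FerkoMutchler} and Harvey \cite{Harvey} exhibited failures of reflection positivity and clustering. The exact results use many parameters. The representation theorem of \cite{universality} uses countably many, and the exact lattice readout of \cite{JejjalaRobinson} uses one per site. The closest rigorous work is Frank's construction of finite-volume $\phi^4_2$ \cite{Frank}. It freezes the frequencies, uses at least of order $\Lambda^4\log\Lambda$ neurons up to momentum $\Lambda$, and obtains the standard measure as the widths tend to infinity. It does not treat the thermodynamic limit.

In this paper we let $N$ and $V$ grow together at fixed \emph{neuron density} $N/V$. We work on a torus, freeze the frequencies of the scalar network, and assume that the scalar interaction is even and convex, with the regularity specified in Section~\ref{sec:setup}. The momentum cutoff is fixed unless we say otherwise. There are three results.

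The first, in Section~\ref{sec:renorm}, is that finite density changes only the kinetic term. Suppose that the network contains the frequency $k$ with probability $p_k$, with an output weight of variance $1/q_k$. Its local correlators are then asymptotically those of the Lagrangian theory with the same interaction and with an inverse free propagator $r_k$ that satisfies
\begin{equation}\label{eq:relation}
p_k=1-(r_k-q_k)\,G_k .
\end{equation}
Here $G_k$ is the full propagator of that theory. No smallness of the coupling is assumed. Thus a condition on the two-point function removes the finite-width corrections from every local $n$-point function.

The second, in Section~\ref{sec:critical}, identifies the least density at which \eqref{eq:deform} can reproduce a massive scalar theory with such a potential:
\begin{equation}\label{eq:rhostar}
\rho_*=\big\langle\phi\,u'(\phi)\big\rangle .
\end{equation}
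Every larger density is attained by random Fourier features with i.i.d.\ Gaussian output weights. No smaller density is attained by a network with a Gaussian linear output layer, whatever its hidden layers are. In one dimension this holds without a cutoff. A continuum anharmonic oscillator therefore requires only finitely many neurons per unit time. For the two-dimensional sinh-Gordon model the required density grows at most like $\log\Lambda$, whereas the density of modes grows like $\Lambda^2$.

The third, in Section~\ref{sec:yukawa}, concerns fermions. We reproduce a two-flavor pseudoscalar Yukawa theory at small coupling $g$, with numbers of commuting and Grassmann neurons that are both $O(g^2)$ times the number of modes. We do not determine a sharp density in this case. Section~\ref{sec:conclusions} summarizes the results and their limits, and three appendices contain the technical proofs.

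\bigskip
Several ideas from other subjects should be credited. For a quadratic interaction, \eqref{eq:relation} is a relation of coherent potential type \cite{Soven}. It is closely related to the freeness of matrices that are diagonal in position and in momentum \cite{Tulino}, and to the effective ridge of random feature regression \cite{Jacot}. In that case $\rho_*V$ is MacKay's effective number of parameters \cite{MacKay}, and our sampling probabilities reduce to ridge leverage scores \cite{Bach}. Nonlinear relations of this kind occur in the adaptive TAP method \cite{OpperWinther}, and there are rigorous universality theorems for structured matrices with random signs \cite{Dudeja}. Our proof combines the cavity method with a sum rule in the style of Guerra and Toninelli \cite{GT}. Its main ingredient is a cavity estimate for a single Fourier mode of an interacting, translation invariant field. To our knowledge, neither \eqref{eq:relation} nor the threshold \eqref{eq:rhostar} was known for non-Gaussian field theories.

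\section{Finite Width as a Renormalization of the Kinetic Term}\label{sec:renorm}

We first define the networks and state the equivalence. We then compute the effect of adding one frequency, and use it to interpolate between the network and the field theory.

\subsection{Sparse Fourier Networks}\label{sec:setup}

Spacetime is the $d$-dimensional torus of side $L\ge1$ and volume $V=L^d$. Let
\[
\Gamma=\{k\in(2\pi/L)\mathbb Z^d:\ |k|\le\Lambda\},\qquad M=|\Gamma|\le CV .
\]
Let $E$ be the space of real fields $\phi(x)=V^{-1/2}\sum_{k\in\Gamma}\phi_ke^{ik\cdot x}$, with the $L^2$ norm $\|\cdot\|$. A \emph{block} is a set $b=\{k,-k\}$. If $\K$ is a union of blocks, the fields with frequencies in $\K$ form a subspace $E_\K$ of real dimension $|\K|$, with orthogonal projection $P_\K$. The coefficients $p_k,q_k,r_k$ below are even in $k$ and may depend on $L$. Constants $c,C>0$ do not depend on $L$, and $o(1)$ refers to $L\to\infty$.

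We call a real $C^3$ functional $Y$ on $E$ \emph{$B$-regular} if it is even, translation invariant, and satisfies at every point
\begin{equation}\label{eq:regular}
|Y''[v_1,v_2]|\le B\|v_1\|\|v_2\|,\qquad |Y'''[v_1,v_2,v_3]|\le B\|v_1\|_\infty\|v_2\|\|v_3\| .
\end{equation}
Evenness then gives $\|\nabla Y(\phi)\|\le B\|\phi\|$. \emph{Regular} means $B$-regular with $B$ independent of $L$. An \emph{admissible potential} is an even convex $C^3$ function $u$ with $|u'''(s)|\le Ce^{C|s|}$. A \emph{convex interaction} $U$ is one of the following:
\begin{itemize}
\item[(I)] a regular convex functional;
\item[(II)] $U[\phi]=\int d^dx\,u(\phi(x))$, for an admissible potential $u$.
\end{itemize}
Type (II) includes $\lambda\phi^4$ and $\lambda\cosh\beta\phi$ for all $\lambda\ge0$. Type (I) will accommodate a fermion determinant.

The field theory with inverse free propagator $r_k$, and its full propagator, are
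\begin{equation}\label{eq:target}
\mu(d\phi)\propto\exp\Big(-\frac12\sum_{k\in\Gamma}r_k|\phi_k|^2-U[\phi]\Big)\,d\phi,\qquad G_k=\mu(|\phi_k|^2).
\end{equation}
To define the network, keep each block $\{k,-k\}$ independently with probability $p_k$, and let $\K$ be the union of the blocks kept. The architecture is a random Fourier feature model \cite{RahimiRecht},
\begin{equation}\label{eq:network}
\phi(x)=\sqrt{\frac2V}\sum_{\{k,-k\}\subset\K}\big(a_k\cos k\cdot x+a_k'\sin k\cdot x\big),
\end{equation}
where the block $\{0\}$, if present, contributes $a_0/\sqrt V$. The width $N=|\K|$ is the number of real output weights. Before deformation these are independent centered Gaussians of variance $1/q_k$. We hold $\K$ fixed and apply \eqref{eq:deform} to the output weights. The field then has the law
\begin{equation}\label{eq:nu}
\nu_\K(d\phi)\propto\exp\Big(-\frac12\sum_{k\in\K}q_k|\phi_k|^2-U[\phi]\Big)\,d\phi\qquad\text{on }E_\K .
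\end{equation}
In this section $\E$ is the average over $\K$, and $\bar G_k=\E\,\nu_\K(|\phi_k|^2)$.

A \emph{local correlator} is the expectation of
\begin{equation}\label{eq:local}
\frac1V\int d^dz\;f\big(\phi(x_1+z),\dots,\phi(x_n+z)\big),
\end{equation}
where the points $x_i$ are fixed, and $f$ is bounded together with its first three derivatives. A family of networks \emph{reproduces} $\mu$ if each of its local correlators differs from that of $\mu$ by $o(1)$, in probability over the frozen parameters. The ensembles that we construct have uniform Gaussian tails, so our convergence results hold also for polynomial $f$.

\begin{theorem}\label{thm:renorm}
Fix $\Lambda<\infty$, constants $0<\kappa\le B$, and a convex interaction $U$. Let $\kappa\le q_k\le B$.
\begin{itemize}
\item[(a)] Let $q_k\le r_k\le B$, and define $p_k$ by \eqref{eq:relation}. Then $c\le p_k\le1$, and
\begin{equation}\label{eq:main}
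\E\,\big|\nu_\K(O)-\mu(O)\big|=o(V)
\end{equation}
uniformly over functionals $O$ with a given regularity constant. In particular, the networks \eqref{eq:network} reproduce $\mu$.
\item[(b)] Conversely, let $p_k\le1$ be bounded below by a positive constant. Then there are $r_k\in[q_k,C]$ that solve \eqref{eq:relation}. The networks reproduce the corresponding theory $\mu$, and
\[
\sum_{k\in\Gamma}\Big|r_k-q_k-\frac{1-p_k}{\bar G_k}\Big|=o(V).
\]
\end{itemize}
\end{theorem}

The last formula reads off the kinetic term from the two-point function of the network itself. Note that $\nu_\K$ and $\mu$ are mutually singular whenever $\K\ne\Gamma$. The theorem concerns local observables and averages over many modes.

\subsection{Consequences of Convexity}

We collect some standard facts. They apply to $\mu$ as well, since $\mu$ has the form \eqref{eq:nu} with $\K=\Gamma$.

We use two inequalities of Brascamp and Lieb \cite{BL}. First, a probability density proportional to $e^{-S}$ with $S''\ge\kappa$ satisfies
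\begin{equation}\label{eq:poincare}
\Var Y\le\kappa^{-1}\big\langle\|\nabla Y\|^2\big\rangle .
\end{equation}
Second, for even convex $U$, the absolute moments of order at least one of a linear functional under $\nu_\K$ are at most their values at $U=0$. We refer to this as Gaussian domination. It gives $\nu_\K(|\phi_k|^2)\le1/q_k$. It also shows that $\phi(x)$ has Gaussian tails, with variance parameter $V^{-1}\sum_{k\in\K}1/q_k$.

Define the self-energy $\Sigma_k=1/G_k-r_k$. Let $e$ be a unit vector in $E_{\{k,-k\}}$, and let $S$ be the action in \eqref{eq:target}. Translation invariance gives $\mu(\langle e,\phi\rangle^2)=G_k$. Integration by parts and the Cauchy--Schwarz inequality give
\[
1=\mu\big(\langle e,\phi\rangle\,\partial_eS\big)^2\le G_k\;\mu\big(S''[e,e]\big).
\]
Together with Gaussian domination, this yields
\begin{equation}\label{eq:sigma}
0\le\Sigma_k\le\mu\big(U''[e,e]\big)\le C_0 .
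\end{equation}
For type (I), $C_0$ is the regularity constant. For type (II), it depends only on $u$ and on an upper bound for $V^{-1}\sum_k1/r_k$.

Finally, consider $n$ independent bits and an event of probability at least $\frac12$. The probability of lying at Hamming distance more than $s$ from the event is at most $2e^{-cs^2/n}$ \cite{Ledoux}. Applying this to the two sides of a median gives the following.

\medskip
\noindent\textbf{Concentration.} If a function of $\K$ has bounded oscillation, and changes by $o(1)$ whenever at most $V^{2/3}$ modes are changed, then its mean distance from its median is $o(1)$.
\medskip

To compare ensembles we use the normalized Wasserstein distance. Thus $\dist(\nu,\nu')^2$ is the infimum over couplings of the mean of $\|\phi-\phi'\|^2/V$. If both ensembles have $\langle\|\phi\|^2\rangle\le CV$, then
\begin{equation}\label{eq:lip}
|\nu(O)-\nu'(O)|\le CV\dist(\nu,\nu')\qquad\text{for regular }O .
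\end{equation}
The choice $O=\sum_k\pm|\phi_k|^2$ bounds the $\ell^1$ distance between the two propagators. The next lemma is proved in Appendix~\ref{app:coupling}.

\begin{lemma}\label{lem:stable}
Let $q_k\ge\kappa>0$.
\begin{itemize}
\item[(a)] If $U$ is even and $0\le U''\le B$, then
\[
\dist(\nu_\K,\nu_{\K'})^2\le\Big(1+\frac{B^2}{\kappa^2}\Big)\frac1V\sum_{k\in\K\triangle\K'}\frac1{q_k}.
\]
\item[(b)] Let $u$ be admissible and $R\ge1$. There is a potential $u_R$, depending only on $u$ and $R$, whose interaction is convex and $Ce^{CR}$-regular. Replacing $u$ by $u_R$ moves $\nu_\K$ by a distance at most $Ce^{-cR^2}$. The constants depend only on $u$, $\kappa$ and an upper bound for $V^{-1}\sum_{k\in\K}1/q_k$.
\end{itemize}
\end{lemma}

\subsection{Adding a Single Frequency}

For an action $S$ on $E$, write
\[
Z_S(\K)=(2\pi)^{-|\K|/2}\int_{E_\K}e^{-S(\phi)}\,d\phi ,
\]
and let $\nu_{S,\K}$ be the associated probability measure. The following lemma says that a newly added frequency behaves like a Gaussian variable. Moreover, its variance is almost independent of the draw of the other frequencies.

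\begin{lemma}\label{lem:cavity}
Let $S$ be $B$-regular with $S''\ge\kappa$, and let $b=\{k,-k\}$ be a block. Let $\K\subset\Gamma\setminus b$ contain the other blocks independently, with arbitrary probabilities. There is a non-random $\tau\in[\kappa,B]$ such that
\[
\E\,\Big|\log\frac{Z_S(\K\cup b)}{Z_S(\K)}+\frac{|b|}2\log\tau\Big|
+\E\,\Big|\nu_{S,\K\cup b}(|\phi_k|^2)-\frac1\tau\Big|=o(1).
\]
The error is bounded in terms of $V,d,\Lambda,\kappa,B$ alone.
\end{lemma}

The proof is in Appendix~\ref{app:cavity}. Its idea is that the response of the other modes to the new one has mean zero, by translation invariance. This forces the response to be spread out in both position and momentum. It is then insensitive to changes that affect a small fraction of the field.

\subsection{Interpolation in the Width}

We now prove Theorem~\ref{thm:renorm}. In part (a), relation \eqref{eq:relation} can be rewritten as
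\begin{equation}\label{eq:pform}
p_k=G_k\,(q_k+\Sigma_k).
\end{equation}
Hence $p_k\ge c$ by \eqref{eq:sigma}, and $p_k\le1$ because $q_k\le r_k$.

\subsubsection*{A Sum Rule}

Assume first that $U$ has type (I). For $0\le t\le1$ put
\[
p_k(t)=p_k+t(1-p_k),\qquad q_k(t)=q_k+t(r_k-q_k).
\]
Let $\K_t$ be sampled with probabilities $p_k(t)$, and let $S_t=\frac12\sum_kq_k(t)|\phi_k|^2+U$. Thus $t=0$ is the network and $t=1$ is the field theory. For a $(\kappa/2)$-regular perturbation $Y$, define
\[
\Phi(t,Y)=\E\log Z_{S_t+Y}(\K_t),\qquad \bar G_k(t,Y)=\E\,\nu_{S_t+Y,\K_t}(|\phi_k|^2).
\]
The numbers $G_k$ and $p_k$ always refer to the unperturbed theory.

Lemma~\ref{lem:cavity} applies to $S_t+Y$, uniformly in $t$ and $Y$. It provides numbers $\tau_k$ with $\bar G_k(t,Y)=p_k(t)/\tau_k+o(1)$. In particular, $c\le\bar G_k(t,Y)\le C$ for large $V$. The derivative of $\Phi$ with respect to the probability of a block is the mean increment of $\log Z$ when that block is added. Therefore
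\[
\partial_t\Phi=-\frac12\sum_k(1-p_k)\log\tau_k-\frac12\sum_k(r_k-q_k)\,\bar G_k(t,Y)+o(V).
\]
We eliminate $\tau_k$ and substitute $r_k-q_k=(1-p_k)/G_k$. The result is the sum rule
\begin{equation}\label{eq:sumrule}
\partial_t\Phi(t,Y)=\frac12\sum_k(1-p_k)\Big(\log\frac{G_k}{p_k(t)}-1\Big)-H(t,Y)+o(V),
\end{equation}
where
\[
H(t,Y)=\frac12\sum_k(1-p_k)\,\ell\Big(\frac{\bar G_k(t,Y)}{G_k}\Big),\qquad \ell(x)=x-1-\log x\ge0 .
\]
The first term of \eqref{eq:sumrule} does not depend on $Y$, and $H$ is nonnegative. Set $D(t)=\int_t^1H(s,0)\,ds$. Integrating \eqref{eq:sumrule} and using Jensen's inequality at $t=1$, we find
\[
\Phi(t,Y)-\Phi(t,0)\ \ge\ \Phi(1,Y)-\Phi(1,0)-D(t)-o(V)\ \ge\ -\mu(Y)-D(t)-o(V).
\]
Let $\sigma^2(Y)$ be the supremum of the variance of $Y$ under $\nu_{S_t+\lambda Y,\K}$, over $\lambda,t\in[0,1]$ and all $\K$. By Taylor's formula, the left side is at most $-\E\,\nu_{S_t,\K_t}(Y)+\frac12\sigma^2(Y)$. Hence
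\begin{equation}\label{eq:compare}
\E\,\nu_{S_t,\K_t}(Y)-\mu(Y)\le D(t)+\tfrac12\sigma^2(Y)+o(V),
\end{equation}
uniformly in $t$ and $Y$.

\subsubsection*{Vanishing of the Remainder}

Apply \eqref{eq:compare} to
\[
Y=\frac12\sum_ks_k|\phi_k|^2,\qquad s_k=\frac{\kappa^2}8\big(\bar G_k(t,0)-G_k\big).
\]
Both propagators lie in $[0,1/\kappa]$, so $|s_k|\le\kappa/8$ and this perturbation is allowed. Two uses of \eqref{eq:poincare}, with $\kappa/2$ in place of $\kappa$, give $\sigma^2(Y)\le4\kappa^{-2}\sum_ks_k^2$. It follows that
\[
\frac{\kappa^2}{32}\sum_k\big(\bar G_k(t,0)-G_k\big)^2\le D(t)+o(V).
\]
On compact subsets of $(0,\infty)$ we have $\ell(x)\le C(x-1)^2$. Thus $-D'(t)=H(t,0)\le CD(t)+o(V)$. Since $D(1)=0$, Gronwall's inequality gives $D(0)=o(V)$.

Now let $O$ be regular, and take $Y=\pm\eta O$ with $\eta>0$ small. By \eqref{eq:poincare}, $\sigma^2(Y)\le C\eta^2V$. At $t=0$, inequality \eqref{eq:compare} becomes
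\[
|\E\,\nu_\K(O)-\mu(O)|\le C\eta V+o(V)/\eta .
\]
As $\eta$ is arbitrary, the left side is $o(V)$. By Lemma~\ref{lem:stable}(a) and \eqref{eq:lip}, the quantity $\nu_\K(O)/V$ changes by at most $C(|\K\triangle\K'|/V)^{1/2}$ when $\K$ is replaced by $\K'$. It therefore concentrates, and \eqref{eq:main} follows.

For a local correlator, the even part of the integral in \eqref{eq:local} is regular by H\"older's inequality. The odd part has mean zero in both ensembles. This proves (a) for type (I).

\subsubsection*{Unbounded Potentials and the Converse}

Let $U$ have type (II). A superscript $R$ will denote objects built from $u_R$, with the same $q$ and $r$. Lemma~\ref{lem:stable}(b) gives $\dist(\mu,\mu^R)\le Ce^{-cR^2}$. By \eqref{eq:lip} and \eqref{eq:relation}, we get $\sum_k|p_k-p_k^R|\le CVe^{-cR^2}$. We couple the two random sets so that $\E|\K\triangle\K^R|$ equals this sum. Both parts of Lemma~\ref{lem:stable} then give
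\[
\E\,\dist\big(\nu_\K,\nu^R_{\K^R}\big)\le Ce^{CR-c'R^2}.
\]
We apply \eqref{eq:main} to $u_R$, use \eqref{eq:lip}, and let first $L\to\infty$ and then $R\to\infty$. This completes (a).

For (b), observe that \eqref{eq:relation} is equivalent to
\[
r_k=\frac{q_k+(1-p_k)\Sigma_k(r)}{p_k}.
\]
The bound \eqref{eq:sigma} is uniform over $r\ge q$. The right side is therefore a continuous map of the box $q_k\le r_k\le(q_k+C_0)/p_k$ into itself. Brouwer's theorem provides a solution, to which (a) applies with a larger $B$. The choice $O=\sum_k\sgn(\bar G_k-G_k)|\phi_k|^2$ gives $\sum_k|\bar G_k-G_k|=o(V)$. Both $G_k$ and $\bar G_k$ are bounded below, by \eqref{eq:sigma} applied to $\mu$ and to $\nu_\K$. The last assertion of (b) follows. \qed

\section{The Critical Neuron Density}\label{sec:critical}

We now fix the field theory and minimize the width. Let $u$ be admissible, let $r_k=k^2+m^2$ with $m>0$, and let $\mu_L$ be the measure \eqref{eq:target}. In $d=1$ we also allow $\Lambda=\infty$. In that case $\mu_L$ is the Gaussian measure on the circle with covariance $(-\partial^2+m^2)^{-1}$, reweighted by $e^{-U}$. Define
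\[
\rho_*(L)=\mu_L\big(\phi(0)\,u'(\phi(0))\big).
\]
Gaussian domination bounds $\rho_*(L)$ and $\mu_L(\phi(0)^2)$ uniformly in $L$.

The lower bound applies to a much larger class than \eqref{eq:network}. A \emph{linear-output network} of width $N$ is a field
\begin{equation}\label{eq:general}
\phi(x)=\sum_{j=1}^Na_j\,h_j(x;\theta).
\end{equation}
The features $h_j$ are arbitrary continuous real functions of $x$. The hidden parameters $\theta$ have any law, and there may be any number of them. Given $\theta$, we require only that $a\in\R^N$ have a density that does not increase along rays from the origin. Centered Gaussian weights are an example. The deformation by $e^{-U}$ may be normalized either at fixed $\theta$ or jointly in $(a,\theta)$.

\begin{theorem}\label{thm:critical}
Let $u$ be admissible and $m>0$. Assume that $\Lambda<\infty$ is fixed, or that $d=1$ and $\Lambda=\infty$.
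\begin{itemize}
\item[(a)] If linear-output networks of width $N(L)$, deformed by $e^{-U}$, reproduce $\mu_L$, then
\[
N(L)/V\ge\rho_*(L)-o(1).
\]
\item[(b)] Fix $0<\varepsilon\le m^2$. Take the networks \eqref{eq:network} with i.i.d.\ output weights of variance $1/\varepsilon$, and with
\begin{equation}\label{eq:optimal}
p_k=1-(k^2+m^2-\varepsilon)\,G_k .
\end{equation}
These networks reproduce $\mu_L$, and their width satisfies, in probability,
\[
N/V=\rho_*(L)+\varepsilon\,\mu_L(\phi(0)^2)+o(1).
\]
\end{itemize}
\end{theorem}

Since $\varepsilon$ is arbitrary, the two bounds match.

\subsection{Lower Bound for General Architectures}

Fix $\theta$, let $\pi$ be the density of $a$, and put $J(\lambda)=\int da\,\pi(a)\,e^{-U[\lambda\phi]}$. Since $\phi$ is linear in $a$,
\[
\lambda^NJ(\lambda)=\int da\,\pi(a/\lambda)\,e^{-U[\phi]}\le J(1)\qquad\text{for }0<\lambda<1 .
\]
In the deformed ensemble at fixed $\theta$ we therefore have
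\[
1+\big\langle U[\phi]-U[\lambda\phi]\big\rangle\le\big\langle e^{U[\phi]-U[\lambda\phi]}\big\rangle\le\lambda^{-N}.
\]
The difference $U[\phi]-U[\lambda\phi]$ is nonnegative. We divide by $1-\lambda$, let $\lambda\uparrow1$, and use Fatou's lemma. This gives the equipartition bound
\begin{equation}\label{eq:equipartition}
\Big\langle\int d^dx\;\phi\,u'(\phi)\Big\rangle\le N .
\end{equation}
It persists after averaging over any law of $\theta$.

Choose a smooth compactly supported $f$ with $0\le f(s)\le su'(s)$ and $\mu_L(f(\phi(0)))\ge\rho_*(L)-\eta$ for all $L$. This is possible for each $\eta>0$, by the uniform Gaussian tails of $\mu_L$. If the networks reproduce $\mu_L$, then \eqref{eq:equipartition} gives $N/V\ge\rho_*(L)-\eta-o(1)$. This proves (a).

\subsection{Networks that Approach the Bound}

Let $\Lambda<\infty$. Theorem~\ref{thm:renorm}(a), with $q_k=\varepsilon$, shows that the networks reproduce $\mu_L$. Integration by parts in \eqref{eq:target} gives the virial identity
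\begin{equation}\label{eq:virial}
\sum_{k\in\Gamma}(1-r_kG_k)=V\rho_*(L).
\end{equation}
Hence $\E N=\sum_kp_k=V\rho_*(L)+\varepsilon V\mu_L(\phi(0)^2)$. The blocks are independent, so $\Var N\le2\,\E N=O(V)$. This proves (b) when there is a cutoff.

Now let $d=1$. We indicate the cutoff by a superscript, and set $p_k^\Lambda=G_k^\Lambda=0$ for $|k|>\Lambda$. The sum $V^{-1}\sum_k1/r_k$ is bounded uniformly in $L$ and $\Lambda$. By \eqref{eq:sigma} and \eqref{eq:pform},
\begin{equation}\label{eq:tail}
0\le1-r_kG_k^\Lambda\le p_k^\Lambda\le\frac C{k^2+m^2}\qquad(|k|\le\Lambda),
\end{equation}
with $C$ independent of $L$ and $\Lambda$.

At fixed $L$, the interaction $U[P_\Gamma\phi]$ converges to $U[\phi]$ in $L^1$ of the free measure, and $e^{-U}$ is bounded. So $\mu_L^\Lambda\to\mu_L^\infty$, and the propagators and the virial converge as well. Thus \eqref{eq:tail} holds at $\Lambda=\infty$, and so does \eqref{eq:virial} by dominated convergence. In particular, $\K$ is almost surely finite, and the formula for the width is unchanged.

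It remains to compare the correlators. By Lemma~\ref{lem:stable}, for $1\le\Lambda<\Lambda'<\infty$ and $R\ge1$,
\[
\dist(\mu_L^\Lambda,\mu_L^{\Lambda'})\le Ce^{-cR^2}+Ce^{CR}\Lambda^{-1/2}.
\]
Letting $\Lambda'\to\infty$, we see that $\dist(\mu_L^\Lambda,\mu_L^\infty)\to0$ as $\Lambda\to\infty$, uniformly in $L$. Use \eqref{eq:lip} on a bounded range of $k$, and \eqref{eq:tail} outside it. This gives
\[
\sup_L\frac1V\sum_k|p_k^\Lambda-p_k^\infty|\longrightarrow0 .
\]
We can therefore couple the sets so that $\E|\K^\Lambda\triangle\K^\infty|/V\to0$, uniformly in $L$. Also $\E|\K^\Lambda\cup\K^\infty|\le CV$. By Lemma~\ref{lem:stable} and Markov's inequality, the distance between the two network ensembles tends to zero in probability, uniformly in $L$. Local correlators are Lipschitz in this distance. We apply the result at finite $\Lambda$, let $L\to\infty$, and then let $\Lambda\to\infty$. This completes the proof of Theorem~\ref{thm:critical}. \qed

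\section{Applications}\label{sec:applications}

We first evaluate the critical density in some scalar theories, and then add fermions.

\subsection{Quantum Mechanics}

Take $d=1$ and $\Lambda=\infty$, and let $\Omega$ be the ground state of
\[
\hat H=-\tfrac12\partial_x^2+\tfrac12m^2x^2+u(x).
\]
By the Feynman--Kac formula, $\mu_L$ is the Euclidean thermal state of $\hat H$ at inverse temperature $L$. The ground state is simple and isolated, so the local correlators converge to the vacuum correlators as $L\to\infty$. Uniform Gaussian tails also give
\[
\rho_*(L)\longrightarrow\rho_*=\langle\Omega|\,x\,u'(x)\,|\Omega\rangle .
\]
By Theorem~\ref{thm:critical}, any number $\rho>\rho_*$ of neurons per unit time suffices to obtain all vacuum correlators exactly, and no $\rho<\rho_*$ suffices for a linear-output network. The limit is a continuum theory that is reflection positive, Markov and clustering. There is no conflict with \cite{FerkoMutchler,Harvey}, since the total width diverges with $L$.

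For $u=\lambda x^4$, Gaussian domination gives
\[
\rho_*=4\lambda\langle\Omega|x^4|\Omega\rangle\le3\lambda/m^2 .
\]
Another example is the scalar sector of supersymmetric quantum mechanics with superpotential $W=\frac12m_0x^2+\frac14\lambda x^4$, where $m_0,\lambda>0$ and $m_0^2>3\lambda$. Its potential $\frac12(W'^2-W'')$ has the required form, with $m^2=m_0^2-3\lambda$. We do not claim that the corresponding networks are supersymmetric at finite $L$.

\subsection{Scalar Fields in Two and Four Dimensions}

In $d=2$, the Wick-ordered sinh-Gordon potential is
\[
u(s)=\lambda\,e^{-\beta^2c_\Lambda/2}\cosh\beta s,\qquad c_\Lambda=\frac1{4\pi}\log\Big(1+\frac{\Lambda^2}{m^2}\Big).
\]
It is admissible for all $\lambda,\beta>0$. The Taylor coefficients of $su'(s)$ are nonnegative, so Gaussian domination applies term by term. It gives
\[
\limsup_{L\to\infty}\rho_*(L)\le\frac{\lambda\beta^2}{4\pi}\log\Big(1+\frac{\Lambda^2}{m^2}\Big).
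\]
The density of modes is $\Lambda^2/4\pi$. Thus networks of density $\rho$ reproduce the theory with a cutoff that is exponentially large in $\rho$. With one variable per mode, the cutoff would be of order $\sqrt\rho$.

In $d=4$ with $u=\lambda s^4$, the same bound gives $\limsup_L\rho_*(L)\le12\lambda(\Lambda^2/16\pi^2)^2$. This is a fraction $3\lambda/2\pi^2$ of the density of modes.

\subsection{Yukawa Couplings and Grassmann Dropout}\label{sec:yukawa}

Let $d=4$ and $\Lambda<\infty$. We use the Euclidean conventions of \cite{FHMR}, in which the gamma matrices and the operator $Q=\gamma^5(\gamma^\mu\partial_\mu+m_f)$ are Hermitian. We take $m,m_f>0$. In place of the coupling in \cite{FHMR}, we couple a real pseudoscalar to two flavors with opposite signs, which makes the determinant positive. The spinors lie in the space $\mathcal H$ of $\mathbb C^8$-valued functions with frequencies in $\Gamma$, and the action is
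\begin{equation}\label{eq:yukawa}
S=\frac12\sum_{k\in\Gamma}(k^2+m^2)|\phi_k|^2+\Psi^\dagger\big(Q+T(\phi)\big)\Psi,\qquad T(\phi)=ig\,\tau_3\,P_\Gamma\,\phi\,P_\Gamma .
\end{equation}
Here $\tau_3=\operatorname{diag}(1,-1)$ acts on flavor. Local correlators may now contain finitely many fermion fields at fixed points, in addition to the function $f$ of \eqref{eq:local}. Define
\[
\omega=\sup_{L\ge1}\frac MV,\qquad K=\frac{8\omega g^2}{m_f^2},\qquad\delta=\frac K{m^2}.
\]

The scalar network is \eqref{eq:network}, with
\[
q_k=64K,\qquad p_k=1-(k^2+m^2-64K)\,G_k ,
\]
where $G_k$ is the scalar propagator of \eqref{eq:yukawa}.

For the Grassmann network, let $w_1,\dots,w_{8M}$ be an orthonormal basis of $\mathcal H$ consisting of plane-wave eigenvectors of $Q$. Call the eigenvalues $\lambda_\alpha$, and set
\begin{equation}\label{eq:grassmann}
\Psi(x)=\sum_\alpha\frac{n_\alpha\,\xi_\alpha}{\sqrt{\delta|\lambda_\alpha|}}\,w_\alpha(x),\qquad\langle\xi_\alpha\xi_\alpha^*\rangle=\sgn\lambda_\alpha .
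\end{equation}
The $\xi_\alpha$ are independent complex Gaussian Grassmann weights, and $\Psi^\dagger$ is the conjugate field. The sign implements the splitting into positive and negative eigenspaces introduced in \cite{FHMR}. The $n_\alpha\in\{0,1\}$ form a dropout mask. They are i.i.d.\ with mean $\delta$, conditioned on
\[
|n|=\sum_\alpha n_\alpha\le83\,\delta M .
\]
At fixed $\K$, we multiply the joint density of $(a,n,\xi)$ by $\exp(-\Psi^\dagger T(\phi)\Psi)$ and normalize. Thus the mask, unlike $\K$, is summed over in the partition function.

\begin{theorem}\label{thm:yukawa}
Fix $m,m_f>0$ and $\Lambda<\infty$, and assume $0<\delta\le1/64$. With probability tending to one, the scalar width is at most $67\,\delta M$ and the partition function of the network is nonzero. Every local correlator of $\phi,\Psi,\Psi^\dagger$ differs from that of \eqref{eq:yukawa} by $o(1)$ in probability.
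\end{theorem}

Since $\delta$ is proportional to $g^2$, both widths are $O(g^2)M$.

\begin{proof}
We first omit the conditioning on $|n|$. Given the mask, the propagator of \eqref{eq:grassmann} is
\[
C_n=\sum_\alpha\frac{n_\alpha}{\delta\lambda_\alpha}\,w_\alpha w_\alpha^\dagger .
\]
For an operator $X$ on $\mathcal H$, the Grassmann expectation of $e^{-\Psi^\dagger X\Psi}$ is $\det(1+C_nX)$. This is affine in each $n_\alpha$. Expanding in principal minors, as for the expected characteristic polynomials of \cite{MSS}, we obtain
\begin{equation}\label{eq:dropout}
\E_n\big[\zeta^{|n|}\det(1+C_nX)\big]=(1-\delta+\delta\zeta)^{8M}\det\big(1+s\,Q^{-1}X\big),\qquad s=\frac\zeta{1-\delta+\delta\zeta}.
\end{equation}
At $\zeta=1$, the average over masks is exactly the Dirac integral.

Let $\chi_y\in\mathcal H$ represent evaluation at $y$, where $y$ includes a spinor and flavor index. Then $\|\chi_y\|^2\le\omega$. The insertion of $\prod_{i=1}^l\Psi(y_i)\Psi^\dagger(y_i')$ is generated by the coefficient of $z_1\cdots z_l$ for
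\[
X=T(\phi)+\sum_{i=1}^lz_i\,\chi_{y_i'}\chi_{y_i}^\dagger .
\]
Insertions with unequal numbers of $\Psi$ and $\Psi^\dagger$ vanish. At $\zeta=1$ the coefficient is
\begin{equation}\label{eq:fermionweight}
e^{F(\phi)}\det\big[\langle\chi_{y_i},R_\phi\,\chi_{y_j'}\rangle\big]_{i,j=1}^l ,
\end{equation}
where $R_\phi=(Q+T(\phi))^{-1}$ and $F(\phi)=\log\det(1+Q^{-1}T(\phi))$.

Appendix~\ref{app:fermion} shows that $F$ is real and regular, with $\|F''\|\le K$. Hence $U=-F+\frac K2\|\phi\|^2$ is a convex interaction of type (I). We apply Theorem~\ref{thm:renorm}(a) to this $U$, with $r_k=k^2+m^2-K$ and with $63K$ in place of $q_k$. These shifts leave both scalar measures and the probabilities $p_k$ unchanged. The appendix also shows that the determinant in \eqref{eq:fermionweight} is bounded and defines observables to which the theorem applies. So all local correlators converge when the mask is unconditioned.

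By \eqref{eq:sigma} and \eqref{eq:pform},
\[
p_k\le\frac{65K}{m^2-K}\le66.1\,\delta .
\]
Thus $N\le67\,\delta M$ with probability tending to one. We assume this from now on.

It remains to bound the total contribution of the masks with $|n|>83\,\delta M$. For $|\zeta|=2$ we have $|s|\le4$ and $|1-\delta+\delta\zeta|\le e^\delta$. Any matrix $A$ satisfies
\[
|\det(1+A)|\le\exp\big(\operatorname{Re}\Tr A+\tfrac12\|A\|_{\rm HS}^2\big).
\]
The flavor trace gives $\Tr Q^{-1}T(\phi)=0$, and \eqref{eq:Tbounds} gives $\|Q^{-1}T(\phi)\|_{\rm HS}^2\le K\|\phi\|^2$. For $|\zeta|=2$ and $|z_i|\le1$, the expression \eqref{eq:dropout} is therefore at most
\[
C_l\,\exp\big(8\delta M+16K\|\phi\|^2\big)
\]
in modulus. By Cauchy's estimates in $\zeta$ and in the $z_i$, the omitted masks contribute at most $2\cdot2^{-83\delta M}$ times this quantity.

Let $\gamma$ be the undeformed Gaussian law of the scalar network, with covariance $1/64K$ on $E_\K$. Then $\gamma(e^{16K\|\phi\|^2})=2^{N/2}$. Inserting a bounded or polynomial $f$ changes this bound by a constant factor, because the tilt merely doubles the covariance. Also $F\ge-\frac K2\|\phi\|^2$, so Jensen's inequality gives $\gamma(e^F)\ge e^{-N/128}$. Relative to the unconditioned partition function $\gamma(e^F)$, the omitted contribution is at most
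\[
C\,2^{-83\delta M}\,e^{8\delta M}\,2^{N/2}\,e^{N/128}\le C\,2^{-16\delta M}e^{8\delta M}\le Ce^{-3\delta M}.
\]
This applies to the partition function and to the numerator of each correlator. The probability of the conditioning event cancels in their ratio, and the theorem follows.
\end{proof}

Grassmann dropout also explains the form of \eqref{eq:relation}. Without conditioning, Cramer's rule shows that the deformed weight of the event $n_\alpha=1$ is
\[
1-(\lambda_\alpha-\delta\lambda_\alpha)\,\big\langle w_\alpha^\dagger R_\phi w_\alpha\big\rangle .
\]
This is \eqref{eq:relation} with $r=\lambda_\alpha$ and $q=\delta\lambda_\alpha$. Grassmann neurons satisfy the relation automatically and in finite volume, because each can occur only once in the determinant. Theorem~\ref{thm:renorm} says that commuting neurons give the right theory in large volume if the same relation is imposed on them.

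\section{Conclusions}\label{sec:conclusions}

We have studied deformed NN-FTs in the limit where the width is proportional to the volume.

In Section~\ref{sec:renorm} we showed that, for even convex interactions at fixed cutoff, a sparse network of frozen Fourier features is locally equivalent to a Lagrangian field theory with the same interaction. Its finite width survives only in the kinetic term, through \eqref{eq:relation}. In Section~\ref{sec:critical} we optimized over architectures. Equipartition shows that each output weight of a linear-output network supplies at most one unit of virial. Random Fourier features sampled according to \eqref{eq:optimal} come arbitrarily close to this bound. In Section~\ref{sec:applications} we obtained continuum quantum mechanics with convex potentials at finite density, the cutoff sinh-Gordon model at logarithmic density, and a weakly coupled cutoff Yukawa theory at density $O(g^2)$.

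The results have several limits. The optimal frequencies depend on the interacting propagator, which must be computed or measured. The lower bound concerns deformation by the given interaction, and says nothing about nonlinear output layers. The weights of the Grassmann masks need not be positive, so Theorem~\ref{thm:yukawa} is not a sampling algorithm.

Three questions remain open. The first is whether \eqref{eq:relation} survives without convexity, in particular for Wick-ordered $\phi^4_2$ at large cutoff and near phase transitions. The second is the sharp density of Grassmann neurons. The third is whether a network can share its sparse frequencies across a supermultiplet, so that it is supersymmetric at every finite volume and still reproduces a prescribed interacting theory at finite density.

\appendix

\section{Proof of the Stability Lemma}\label{app:coupling}

Let $W_t$ be a two-sided Brownian motion in $E$. In this appendix and the next, $\mathbf E$ denotes the expectation over $W$. For $S''\ge\kappa$ and $a\perp E_\K$, consider the Langevin equation on $a+E_\K$,
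\begin{equation}\label{eq:langevin}
d\phi_t=-P_\K\nabla S(\phi_t)\,dt+\sqrt2\,P_\K\,dW_t .
\end{equation}
Two solutions with the same noise approach each other at rate $\kappa$. There is therefore a unique stationary solution that is a function of the past of $W$. Its law at each time is proportional to $e^{-S}$ on $a+E_\K$. We couple different ensembles by using the same $W$.

For (a), take $S=\frac12\sum_kq_k|\phi_k|^2+U$. Let $\phi_t$ and $\phi_t'$ be the stationary solutions on $E_\K$ and on $a+E_{\K'}$, where $a\perp E_{\K\cup\K'}$. Write $\phi_t-\phi_t'=\alpha_t+\beta_t$, with $\alpha_t$ the component in $E_{\K\cap\K'}$. The noise cancels in this component, and
\[
\dot\alpha_t=-q\,\alpha_t-P_{\K\cap\K'}\bar A_t(\alpha_t+\beta_t).
\]
Here $\bar A_t$ is the average of $U''$ along the segment from $\phi_t'$ to $\phi_t$, so $0\le\bar A_t\le B$. It follows that $\|\alpha_t\|\le B\int_{-\infty}^te^{-\kappa(t-s)}\|\beta_s\|\,ds$. By stationarity,
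\begin{equation}\label{eq:coupling}
\mathbf E\|\phi_t-\phi_t'\|^2\le\Big(1+\frac{B^2}{\kappa^2}\Big)\,\mathbf E\|\beta_0\|^2 .
\end{equation}
If $a=0$, Gaussian domination gives $\mathbf E\|\beta_0\|^2\le\sum_{k\in\K\triangle\K'}1/q_k$, which proves (a). We will also need the case $\K=\K'$, in which $\beta_0=-a$.

For (b), choose a smooth even function $0\le\vartheta\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define $u_R$ by
\[
u_R''(s)=\vartheta(s/R)\,u''(s),\qquad u_R(0)=u(0),\qquad u_R'(0)=0 .
\]
It is even and convex, and its second and third derivatives are bounded by $Ce^{CR}$. Moreover $|u'(s)-u_R'(s)|\le|u'(s)|\,\mathbf 1_{|s|>R}$. Let $\phi_t$ and $\phi_t'$ be the stationary solutions on $E_\K$ for $u$ and for $u_R$. Convexity of $u_R$ gives
\[
\frac d{dt}\|\phi_t-\phi_t'\|\le-\kappa\|\phi_t-\phi_t'\|+\|(u'-u_R')(\phi_t)\| .
\]
By the Gaussian tails of $\phi_t(x)$, the last term has mean square at most $CVe^{-cR^2}$. This proves (b). \qed

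\section{Proof of the Single-Frequency Lemma}\label{app:cavity}

All estimates below are uniform in $S$, $b$ and $\K$. For $\K\subset\Gamma\setminus b$ and $a\in E_b$, define the effective action of the new frequency,
\[
w_\K(a)=-\log\int_{E_\K}e^{-S(a+\phi)}\,d\phi .
\]
For a unit vector $e\in E_b$,
\begin{equation}\label{eq:hessian}
w_\K''(a)[e,e]=\big\langle S''[e,e]\big\rangle-\Var(\partial_eS),
\end{equation}
where the averages use the measure proportional to $e^{-S}$ on $a+E_\K$. Thus $w_\K''\le B$. Also $w_\K''\ge\kappa$, since $S(a+\phi)-\frac\kappa2\|a\|^2$ is jointly convex and marginals of log-concave functions are log-concave \cite{BL}.

The function $w_\K$ is even and translation invariant. If $|b|=2$, translations act on $E_b$ by all rotations. Hence $\nabla w_\K(0)=0$, and $w_\K''(0)=\tau(\K)\,\mathrm{Id}$ for a number $\tau(\K)\in[\kappa,B]$. We will show that
\begin{equation}\label{eq:claim}
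w_{\K'}''(a)=\tau(\K)\,\mathrm{Id}+o(1)
\end{equation}
in each of two cases:
\begin{equation}\label{eq:cases}
\K'=\K\ \text{ and }\ \|a\|\le V^{1/3};\qquad\qquad a=0\ \text{ and }\ |\K\triangle\K'|\le V^{2/3}.
\end{equation}
In the second case $\K'$ is also disjoint from $b$.

\subsection*{Linear Response}

Let $\phi_t$ be the stationary solution of \eqref{eq:langevin}, and write $P=P_\K$ and $A_t=S''(\phi_t)$. Define $y_t\in E_\K$ for $t\ge0$ by
\begin{equation}\label{eq:response}
\dot y_t=-PA_ty_t,\qquad y_0=PA_0e .
\end{equation}
Then $\|y_t\|\le Be^{-\kappa t}$. If $\mathcal P_t$ is the Langevin semigroup, then
\[
\Var f=\int_0^\infty\big\langle\nabla f\cdot\nabla\mathcal P_tf\big\rangle\,dt ,
\]
with gradients taken along $E_\K$. The derivative of $\phi_t$ with respect to its initial condition solves the linear equation in \eqref{eq:response}. Taking $f=\partial_eS$ turns \eqref{eq:hessian} into a Helffer--Sj\"ostrand formula \cite{HS},
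\begin{equation}\label{eq:HS}
w_\K''(a)[e,e]=\mathbf E\langle e,A_0e\rangle-\int_0^\infty\mathbf E\langle A_te,y_t\rangle\,dt .
\end{equation}
The part of the integral with $t>t_0$ is at most $B^2e^{-\kappa t_0}/\kappa$ in modulus. It therefore suffices to compare the remaining terms on a fixed interval $[0,t_0]$.

\subsection*{Delocalization}

Take $a=0$. The law of the process is translation invariant. Consequently the three linear maps
\[
e\mapsto\mathbf E\,A_0e,\qquad e\mapsto\mathbf E\,y_t,\qquad e\mapsto\mathbf E\,A_ty_t
\]
commute with translations, and so they send $E_b$ into $E_b$. Since $y_t\in E_\K\perp E_b$, we have $\mathbf E\,y_t=0$.

Next we bound the fluctuations. Let $D_h$ be the derivative under the shift $dW_t\to dW_t+h(t)\,dt$, where $\int\|h(t)\|^2dt=1$. Differentiating \eqref{eq:langevin} gives
\[
\|D_h\phi_t\|\le\sqrt2\int_{-\infty}^te^{-\kappa(t-s)}\|h(s)\|\,ds\le\kappa^{-1/2}.
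\]
By \eqref{eq:regular}, $\|(D_hA_t)v\|\le C\|v\|_\infty$ for every $v\in E$. Also $\|e\|_\infty\le\sqrt{2/V}$. Differentiating \eqref{eq:response}, we obtain
\begin{equation}\label{eq:malliavin}
\begin{gathered}
\|D_h(A_0e)\|\le CV^{-1/2},\qquad
\|D_hy_t\|\le C\Big(V^{-1/2}+\int_0^t\|y_s\|_\infty\,ds\Big),\\
\|D_h(A_ty_t)\|\le C\|y_t\|_\infty+B\|D_hy_t\| .
\end{gathered}
\end{equation}
We use the Gaussian moment inequality \cite{Pisier}. For $n\ge2$ and a real functional $X$ of $W$ that is Lipschitz under these shifts, it states that
\begin{equation}\label{eq:pisier}
\|X-\mathbf EX\|_{L^n}\le C\sqrt n\;\Big\|\sup_h|D_hX|\,\Big\|_{L^n}.
\end{equation}
We apply it to $X=y_t(x)$, which has mean zero. Evaluation at $x$ is a linear functional on $E$ of norm $\sqrt{M/V}\le C$.

For $v\in E$, Bernstein's inequality $\|\nabla v\|_\infty\le\Lambda\|v\|_\infty$ shows that $|v|\ge\frac12\|v\|_\infty$ on a ball of fixed radius. Hence $\|v\|_\infty\le C(\int|v|^n)^{1/n}$, with $C$ independent of $n$. Choose $n=\max(2,\log V)$, so that $V^{1/n}\le C$. Put $m(t)=(\mathbf E\|y_t\|_\infty^n)^{1/n}$. Then \eqref{eq:malliavin} and \eqref{eq:pisier} give
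\[
m(t)\le C\sqrt n\,\Big(V^{-1/2}+\int_0^tm(s)\,ds\Big).
\]
By Gronwall's inequality,
\begin{equation}\label{eq:xdeloc}
m(t)\le C\sqrt n\,V^{-1/2}e^{Ct\sqrt n}=V^{-1/2+o(1)}\qquad(0\le t\le t_0).
\end{equation}

Now let $\Delta\subset\Gamma\setminus b$ be a union of blocks. The vectors $P_\Delta A_0e$, $P_\Delta y_t$ and $P_\Delta A_ty_t$ have mean zero. Apply \eqref{eq:pisier} with $n=2$ to each of their $|\Delta|$ coordinates, and use \eqref{eq:malliavin} and \eqref{eq:xdeloc}. This gives
\begin{equation}\label{eq:kdeloc}
\mathbf E\big(\|P_\Delta A_0e\|^2+\|P_\Delta y_t\|^2+\|P_\Delta A_ty_t\|^2\big)\le|\Delta|\,V^{-1+o(1)}.
\end{equation}

\subsection*{Comparison of the Two Systems}

Let $\phi_t',A_t',y_t',P'$ belong to the system $(\K',a)$, driven by the same noise as $(\K,0)$. Put $\Delta=\K\triangle\K'$. We apply \eqref{eq:coupling} with $q_k=\kappa$ and $U=S-\frac\kappa2\|\phi\|^2$. In both cases of \eqref{eq:cases},
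\begin{equation}\label{eq:close}
\mathbf E\|\phi_t-\phi_t'\|^2\le CV^{2/3}.
\end{equation}
By \eqref{eq:regular}, for every $v\in E$,
\begin{equation}\label{eq:Adiff}
\|(A_t-A_t')v\|\le B\,\|v\|_\infty\,\|\phi_t-\phi_t'\| .
\end{equation}
The vector $v_t=P'y_t-y_t'$ lies in $E_{\K'}$ and satisfies
\begin{align*}
v_0&=P'(A_0-A_0')e-P'(1-P)A_0e,\\
\dot v_t&=-P'A_t'v_t+P'(A_t'-A_t)y_t-P'A_t'(1-P')y_t+P'(1-P)A_ty_t .
\end{align*}
The projection $P'(1-P)$ and the vector $(1-P')y_t$ involve only frequencies in $\Delta$. By \eqref{eq:xdeloc}--\eqref{eq:Adiff} and the Cauchy--Schwarz inequality, $v_0$ and each of the three source terms have expected norm at most $V^{-1/6+o(1)}$. The homogeneous flow is a contraction. So, for $t\le t_0$,
\[
\mathbf E\|y_t-y_t'\|\le\mathbf E\|v_t\|+\mathbf E\|P_\Delta y_t\|\le V^{-1/6+o(1)}.
\]
Also $\mathbf E\|(A_t-A_t')e\|\le CV^{-1/6}$. Subtracting the two instances of \eqref{eq:HS}, we find
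\[
\big|w_{\K'}''(a)[e,e]-\tau(\K)\big|\le V^{-1/6+o(1)}+2B^2e^{-\kappa t_0}/\kappa .
\]
Letting $V\to\infty$ and then $t_0\to\infty$ proves \eqref{eq:claim}.

The first case of \eqref{eq:cases} gives $w_\K(a)-w_\K(0)=\frac12(\tau(\K)+o(1))\|a\|^2$ for $\|a\|\le V^{1/3}$. For all $a$, this difference is at least $\frac\kappa2\|a\|^2$. Integration over the space $E_b$, of dimension one or two, therefore yields
\[
\frac{Z_S(\K\cup b)}{Z_S(\K)}=\tau(\K)^{-|b|/2}+o(1),\qquad
\nu_{S,\K\cup b}(|\phi_k|^2)=\frac1{\tau(\K)}+o(1).
\]
By the second case of \eqref{eq:cases} and concentration, $\E|\tau(\K)-\tau|=o(1)$, where $\tau$ is a median of $\tau(\K)$. This proves Lemma~\ref{lem:cavity}. \qed

\section{Regularity of the Fermionic Functionals}\label{app:fermion}

We write $\|\cdot\|_{S_p}$ for Schatten norms. The operator $\gamma^5(Q+T(\phi))$ is $m_f$ plus an anti-Hermitian operator. Hence $\|R_\phi\|\le1/m_f$ for all $\phi$. From the definition of $T$,
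\begin{equation}\label{eq:Tbounds}
\|T(v)\|\le|g|\,\|v\|_\infty,\qquad\|T(v)\|_{S_2}^2\le g^2\Tr\big(P_\Gamma v^2P_\Gamma\big)\le8\omega g^2\|v\|^2 .
\end{equation}
The two flavor blocks of $Q+T(\phi)$ are adjoints of each other, and $\phi\to-\phi$ exchanges them. So $F$ is real and even. It is also translation invariant, and $F(0)=0$. Its second derivative is
\[
F''[v_1,v_2]=-\Tr\big(R_\phi T(v_1)R_\phi T(v_2)\big),
\]
and its third derivative is a sum of two such traces with three factors $R_\phi T(v_i)$. By \eqref{eq:Tbounds}, $\|F''\|\le K$ and $F$ is regular.

For the observables, let $X$ be an operator on $\mathcal H$, and consider the function
\[
z\mapsto\langle\chi_{y+z},X\chi_{y'+z}\rangle .
\]
Its supremum norm is at most $\omega\|X\|$. Its $L^1$ norm is at most $\|X\|_{S_1}$, by the singular value decomposition and the Cauchy--Schwarz inequality. By interpolation, its $L^p$ norm is at most $C\|X\|_{S_p}$.

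Let $\varphi(\phi;z)=\langle\chi_{y+z},R_\phi\chi_{y'+z}\rangle$. This is bounded by $\omega/m_f$. Each derivative of $R_\phi$ is a sum of products of $R_\phi$ and the $T(v_i)$. H\"older's inequality for Schatten norms therefore gives
\begin{equation}\label{eq:holder}
\big\|\varphi^{(j)}[v_1,\dots,v_j]\big\|_{L^p(dz)}\le C\prod_{i=1}^j\|v_i\|_{L^{p_i}},\qquad\frac1p=\sum_{i=1}^j\frac1{p_i}\le1,
\end{equation}
for $j\le3$ and $p_i\in\{2,\infty\}$. The function $f(\phi(x_1+z),\dots,\phi(x_n+z))$ is also bounded and satisfies \eqref{eq:holder}. By the Leibniz rule, these two properties pass to sums and products. Hence
\[
O(\phi)=\int d^4z\;f\big(\phi(x_1+z),\dots,\phi(x_n+z)\big)\,\det\big[\langle\chi_{y_i+z},R_\phi\chi_{y_j'+z}\rangle\big]
\]
is translation invariant and obeys \eqref{eq:regular}. The real and imaginary parts of its even part are regular. Its odd part has mean zero in both scalar ensembles. Theorem~\ref{thm:renorm} thus applies to it, as used in Section~\ref{sec:yukawa}. \qed

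\end{document}
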